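# Brushes Are Easiest, up to Constants, for Tree-Flow Least Squares under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferudun showed that least squares over the cone of leaking flows on an $N$-vertex broom can have worst-case normalized risk $O(\sqrt{\log N}/N)$ under Gaussian noise. His argument needs only a tail bound on the noise. We determine how far a guarantee of this kind can be improved. For i.i.d. centered noise subject to a convex moment condition, we find the order of the smallest worst-case risk among all $N$-vertex trees. Here the worst case is taken over both the noise law and the signal, whose root flow is bounded. Over the sub-Gaussian class, no tree improves on the rate $\sqrt{\log N}/N$. Under a $p$-th moment bound, $p\ge2$, the optimal rate is $N^{-p/(p+1)}$. It is attained by a brush, which beats every broom by a power of $N$ when $p>2$. Under a variance bound alone, the path is easiest and the star is hardest, up to constants. The exponent $p/(p+1)$ persists for a fixed Student law with $p>2$ degrees of freedom. We do not determine the optimum for the Gaussian law alone.

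## 1 The model and the extremal rates

For a rooted tree $T$ with $N$ vertices, the flow cone is
$$C_T=\Big\{\mu\in\mathbb R^N:\ \mu_v\ge\sum_{w\in\mathrm{ch}(v)}\mu_w\ \text{ for all }v\Big\}.$$
The data are $Y=\mu+\sigma\xi$, where the coordinates of $\xi$ are i.i.d. with law $\nu$. The estimator is the projection $\hat\mu=\Pi_{C_T}Y$ of Chatterjee and Lafferty [1]. Put
$$\mathcal R^\nu_T(V,\sigma)=\sup_{\mu\in C_T,\ \mu_{\rm root}\le V}\frac1N\,\mathbb E\|\hat\mu-\mu\|^2 .$$

Lafferty [4] asked whether the star is the easiest tree and the path the hardest. For Gaussian noise, parallel arms are harder than the path [1]. Ferudun [2] considered the broom $B(h,m)$, a trunk of $h$ vertices with $m$ leaves at its far end. He proved that a suitable broom has risk $O(\sqrt{\log N}/N)$, against $\Omega(\log N/N)$ for the star.

Apart from the mean and variance, that upper bound uses only an estimate for the maximum of the leaf noise. It therefore holds uniformly over sub-Gaussian laws. We ask for the best uniform bound that any tree can offer, under this or another moment condition.

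Let $\psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\psi(0)=0$ and $\psi(1)=1$. Let $\mathcal N_\psi$ be the set of mean-zero laws with $\mathbb E\psi(\xi_v^2)\le1$, and define
$$\mathcal R^\psi_T(V,\sigma)=\sup_{\nu\in\mathcal N_\psi}\mathcal R^\nu_T(V,\sigma).$$
The choice $\psi(x)=2^x-1$ gives the sub-Gaussian class. The choice $\psi(x)=x^{p/2}$ gives a $p$-th moment bound.

To define the *brush* $W_N(h,m)$, take an infinite trunk rooted at its end. Leave the first $h$ trunk vertices bare and attach $m$ leaves to every later one. List the trunk vertices in order, each followed by its leaves, and keep the first $N$ vertices of the list. When $m=0$ this is the path.

**Theorem 1.** *Let $N\ge5$, and let $t>0$ solve $t\,\psi(t^2)=\sigma N/V$. Assume that $t\ge1$ and $Vt\ge\sigma\log(et)$. Put*
$$W=W_N\big(2\lceil t^2\rceil,\ \lceil\psi(t^2)/t^2\rceil-1\big).$$
*Then, with absolute constants $c,C>0$,*
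$$c\,\frac{\sigma Vt}{N}\ \le\ \min_{|T|=N}\mathcal R^\psi_T(V,\sigma)\ \le\ \mathcal R^\psi_W(V,\sigma)\ \le\ C\,\frac{\sigma Vt}{N}.\tag{1}$$

The assumptions on $t$ hold whenever $\sigma\le V\le\sigma N$. They also hold for any fixed $\psi,V,\sigma$ once $N$ is large. Under a $p$-th moment bound, the rate in (1) is
$$\sigma^2\Big(\frac{V}{\sigma N}\Big)^{p/(p+1)}.$$
The next result places the classical trees between the two extremes.

**Theorem 2.** *Fix $V,\sigma>0$ and $p\ge2$. As $N\to\infty$, the quantity $N\mathcal R^\psi_T(V,\sigma)$ has the following orders, with constants depending only on $V,\sigma,p$.*

| noise class | easiest tree | easiest broom | star | path | hardest tree |
|---|---|---|---|---|---|
| sub-Gaussian | $\sqrt{\log N}$ | $\sqrt{\log N}$ | $\log N$ | $N^{1/3}$ | $N^{1/2}$ |
| $p$-th moment | $N^{1/(p+1)}$ | $N^{1/\max(p,3)}$ | $N^{2/p}$ | $N^{1/3}$ | $N^{2/\min(p,4)}$ |

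*In the first row, the broom of [2] attains the optimal order.*

Thus the star is hardest, up to constants, exactly when $p\le4$. At $p=2$ the path is also easiest, so the ordering in Lafferty's question is reversed.

The least favorable law in these theorems may depend on the tree. For power tails, this freedom changes the optimal rate by at most a power of $\log N$.

**Theorem 3.** *Let $\nu$ be Student's law with $p>2$ degrees of freedom, and fix $V,\sigma>0$. There are $c,C>0$, depending on $p,V,\sigma$, such that for all large $N$,*
$$c\,\frac{N^{-p/(p+1)}}{(\log N)^{2p}}\ \le\ \min_{|T|=N}\mathcal R^\nu_T(V,\sigma)\ \le\ C\,N^{-p/(p+1)}.$$

## 2 Two projection inequalities

By homogeneity we take $\sigma=1$ from now on. Write $R_T=N\mathcal R_T$, with either superscript, and $\Delta=\hat\mu-\mu$.

Give the root a parent $\partial$ and call the enlarged tree $\bar T$, with graph distance $d$. Let $v^-$ denote the parent of $v$, and identify $v\in T$ with the edge $v^-v$. Vectors in $\mathbb R^N$ are then functions on the $N$ edges of $\bar T$. A *subtree* means a connected subgraph $P$ of $\bar T$, and $\|z\|_P$ is the Euclidean norm of $z$ on its edges.

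Let $\pi_u$ be the indicator of the path from $\partial$ to $u$, so that $\pi_\partial=0$. For a vector $z$ and a vertex function $f$, put
$$Sz(u)=\langle z,\pi_u\rangle,\qquad Lz(u)=z_u-\sum_{w\in\mathrm{ch}(u)}z_w,\qquad \nabla f(v)=f(v)-f(v^-).$$
Then $z=\sum_{u\in T}Lz(u)\pi_u$ and $\sum_{u\in T}Lz(u)=z_{\rm root}$. The cone is $C_T=\{z:Lz\ge0\}$. Summation by parts gives
$$\langle z,\nabla f\rangle=\sum_{u\in T}Lz(u)f(u)\qquad\text{if }f(\partial)=0.\tag{2}$$
The residual $Y-\hat\mu=\xi-\Delta$ lies in the polar cone and is orthogonal to $\hat\mu$. Hence
$$S\Delta\ge S\xi,\quad\text{with equality at $\partial$ and wherever }L\hat\mu>0.\tag{3}$$

**Lemma 4.** *Let $\nu$ have mean zero. If $\phi$ is an integrable random vertex function with $\phi(\partial)=0$ and $\phi\ge S\xi$, then*
$$R^\nu_T\le\mathbb E\|\nabla\phi\|^2+2V\max_u\mathbb E\phi(u).$$

*Proof.* Put $f=\phi-S\xi\ge0$. The projection inequality and (2) give
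$$\|\Delta\|^2\le\langle\xi,\Delta\rangle=\langle\nabla\phi,\Delta\rangle-\sum_uf(u)\big(L\hat\mu(u)-L\mu(u)\big)\le\tfrac12\|\nabla\phi\|^2+\tfrac12\|\Delta\|^2+\sum_uf(u)L\mu(u).$$
Rearrange and take expectations, using $\mathbb Ef=\mathbb E\phi$. □

The lower bound is expressed through effective conductance [5]. For a vertex $x$ and a vertex set $F\not\ni x$, let
$$\operatorname{cap}(x,F)=\min\{\|\nabla\chi\|^2:\ \chi(x)=1,\ \chi=0\text{ on }F\}.$$
A minimizer can be chosen with values in $[0,1]$ and equal to zero outside the component of $x$ in $\bar T-F$. We use five elementary properties.

* **(C1)** $\operatorname{cap}(x,\{u\})=1/d(x,u)$.
* **(C2)** If every path from $x$ to $F$ meets $K$, then $\operatorname{cap}(x,F)\le\operatorname{cap}(x,K)$.
* **(C3)** $\operatorname{cap}(x,F\cup K)\le\operatorname{cap}(x,F)+\operatorname{cap}(x,K)$.
* **(C4)** $\operatorname{cap}(x,F)^{-1/2}\le\operatorname{cap}(x',F)^{-1/2}+d(x,x')^{1/2}$.
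* **(C5)** Let $r$ be a positive integer, and retain each point of $F$ independently with probability at least $1/r$. With probability at least $1/r$, the retained set $F'$ satisfies $\operatorname{cap}(x,F')\ge\operatorname{cap}(x,F)/r$.

Property (C2) follows from the choice of minimizer, and (C3) from taking the minimum of two test functions. Properties (C1) and (C4) follow from Cauchy–Schwarz along a path. For (C5), color $F$ uniformly at random with $r$ colors. By (C3), some color class has at least a $1/r$ share of the conductance, and the colors are exchangeable. The retained set can be coupled to contain the first class.

**Lemma 5.** *Let $F,K$ be nonempty vertex sets not containing $x$, and let $U$ be the component of $x$ in $\bar T-K$. Let $P$ be a subtree containing $F$ and every edge that meets $U$. Suppose that, for some $t>0$,*
$$\min_FS\xi\ \ge\ \max_US\xi+t.$$
*If $x\ne\partial$ and $L\mu(x)\ge a>0$, then*
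$$\|\Delta\|_P^2\ \ge\ \min\Big\{\frac{t^2}4\operatorname{cap}(x,F),\ \frac{a^2}{\operatorname{cap}(x,K)}\Big\}.\tag{4}$$
*If $x=\partial$, the first entry of the minimum is itself a lower bound.*

*Proof.* Put $g=S\Delta-\max_US\xi$. Then $\nabla g=\Delta$, and $g\ge t$ on $F$ by (3).

Suppose first that $g(x)\le t/2$, which is automatic if $x=\partial$. The function $\min\{1,2(t-g)_+/t\}$ equals one at $x$ and zero on $F$. Restrict it to $P$ and extend it by constants along the branches leaving $P$. This gives $\operatorname{cap}(x,F)\le4\|\Delta\|_P^2/t^2$.

Now suppose that $g(x)>t/2$. Let $\chi\ge0$ be a minimizer for $\operatorname{cap}(x,K)$ that vanishes outside $U$, and set $f=\min\{g_+,t\chi/2\}$. At a vertex where equality holds in (3), either $\chi=0$ or $g\le0$. So $f$ vanishes at $\partial$ and wherever $L\hat\mu>0$. Since $f\ge0$ and $f(x)=t/2$, identity (2) gives
$$at/2\le\sum_uf(u)L\mu(u)=-\langle\Delta,\nabla f\rangle .$$
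On each edge $v$, the value $\nabla f(v)$ lies between $\nabla g_+(v)$ and $t\nabla\chi(v)/2$. Also $\Delta_v\nabla g_+(v)\ge0$. Therefore
$$-\Delta_v\nabla f(v)\le\tfrac t2|\Delta_v|\,|\nabla\chi(v)|.$$
As $\nabla\chi$ is supported in $P$, Cauchy–Schwarz yields $a\le\|\Delta\|_P\operatorname{cap}(x,K)^{1/2}$. □

## 3 The brush upper bound

Convexity gives $\psi(x)\ge x$ for $x\ge1$ and $\psi^{-1}(2x)\le2\psi^{-1}(x)$. For a law in $\mathcal N_\psi$, Jensen's inequality gives
$$\mathbb E\xi_v^2\le1,\qquad \mathbb E\max_{i\le r}\xi_i^2\le\psi^{-1}(r).\tag{5}$$
With $t$ as in Theorem 1, put
$$n=\psi(t^2),\qquad k=Vt=N/n.\tag{6}$$
Thus $n\ge1$ and $k\ge\log(et)\ge1$. We show that $R^\psi_W\le Ck$.

Let $\ell=\lceil t^2\rceil\le2t^2$. We construct a majorant of $S\xi$ on the infinite brush and then restrict it to $W$. Divide the trunk into consecutive blocks of lengths $\ell_b=\min\{2^{b-1},\ell\}$, for $b\ge1$. Let $x_b$ be the last vertex of block $b$, and let $x_0=\partial$.

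The blocks shorter than $\ell$ have total length less than $2\ell$, so they carry no leaves. Every other block carries at most $\ell n/t^2\le2n$ leaves. The trunk of $W$ has at most $2\ell+kt^2+1$ vertices. It therefore meets at most $\lceil\log_2\ell\rceil+k+4\le Ck$ blocks.

Let $M_b$ be the maximum of $|S\xi(u)-S\xi(x_{b-1})|$ over the vertices $u$ of block $b$ and their leaves. Set $M_0=0$. Doob's inequality and (5) give
$$\mathbb EM_b^2\le8\ell_b+4t^2\,\mathbf 1_{\{\ell_b=\ell\}}\le12\ell_b.\tag{7}$$
Define $\phi(\partial)=0$ and
$$\phi(x_b)=S\xi(x_b)+2M_b+M_{b+1}\qquad(b\ge1).$$
Interpolate linearly along the trunk, and give each leaf the value of its parent.

For $b\ge2$, both $\phi(x_{b-1})$ and $\phi(x_b)$ are at least $S\xi(x_{b-1})+M_b$. The first block consists of $x_1$ alone. Hence $\phi\ge S\xi$ everywhere. Moreover,
$$|\phi(x_b)-\phi(x_{b-1})|\le3(M_{b-1}+M_b+M_{b+1}).$$
Block $b$ contributes at most the square of this increment, divided by $\ell_b$, to $\|\nabla\phi\|^2$. By (7) and $\ell_{b+1}\le2\ell_b$, its expected contribution is bounded by an absolute constant. Also $\mathbb E\phi(u)\le3\sqrt{12\ell}\le Ct$ for every $u$. Lemma 4 gives $R^\psi_W\le C(k+Vt)$, which is the upper bound in (1).

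## 4 The lower bound for every tree

We use two kinds of noise. The first has density $\cos^2(\pi s/2)$ on $[-1,1]$. It belongs to every $\mathcal N_\psi$ and has Fisher information $\pi^2$. The second is
$$\nu_{t,q}=(1-q)\delta_0+\tfrac q2(\delta_t+\delta_{-t}),$$
which belongs to $\mathcal N_\psi$ when $q\le1/\psi(t^2)$. It is generated by *marking* each edge independently with probability $q$ and giving the marked edges independent values $\pm t$.

Long paths are handled by Assouad's method [6].

**Lemma 6.** *Suppose that $\nu$ has a density with finite Fisher information $I$. If $\bar T$ contains $j$ edge-disjoint paths of length $\ell$, then*
$$R^\nu_T\ge\tfrac18\min\{V^2\ell/j,\ j/I\}.$$

*Proof.* Put $a=\min\{V/j,(I\ell)^{-1/2}\}$. Consider the $2^j$ admissible signals $a\sum_i\pi_{u_i}$, where $u_i$ is either end of path $i$. Switching $u_i$ changes the $\ell$ coordinates on that path by $\pm a$ and changes nothing else. The squared Hellinger distance between the two data laws is at most $\ell a^2I/4\le1/4$. Their total variation distance is thus at most $1/2$.

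In the direction of the switch, any estimator therefore has mean squared error at least $a^2\ell/8$, on average over the two signals. The $j$ directions are orthogonal, so these bounds add. □

The next two lemmas handle a large subtree of small diameter. Nothing is assumed about the rest of the tree, so the marking probability has to be tuned. Given the marks and a vertex $x$, let $F(x)$ consist of the endpoint farther from $x$ of each marked edge.

**Lemma 7.** *Suppose that a subtree $P$ has at least $n\ge1$ edges and diameter at most $w$, where $w$ is an integer. Then there are a vertex $x$ and a marking probability $q\in(0,1/n]$ such that, with probability at least $2/9$,*
$$\operatorname{cap}(x,F(x))\ge\frac1{10w},\qquad\text{and also}\qquad\operatorname{cap}(x,F(x))\le\frac2w\ \text{ if }x\ne\partial.\tag{8}$$

*Proof.* Fix $x_1\in P$. If every vertex is within distance $2w$ of $x_1$, take $x=\partial$ and $q=1/n$. With probability at least $1-e^{-1}$, some edge of $P$ is marked. The conductance is then at least $1/(3w)$.

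Otherwise choose $x_2$ with $d(x_1,x_2)=2w$, and let $z$ be the midpoint of the path between them. Let $E_1$ be the edge set of the branch at $z$ that contains $x_1$, and let $E_2$ consist of all other edges. Let $F_i\subset F(x_i)$ be the part arising from marks in $E_i$, and put $Z_i=\operatorname{cap}(x_i,F_i)$. The variables $Z_1,Z_2$ are independent.

The function $q\mapsto\max_i\mathbb P(Z_i\ge1/(3w))$ is continuous and vanishes at zero. One of $E_1,E_2$ contains at least $n/2$ edges of $P$, and $P$ lies within distance $3w$ of both $x_1$ and $x_2$. So at $q=1/n$ the function is at least $1-e^{-1/2}>1/3$. Choose $q$ where it equals $1/3$. Let $i$ attain the maximum, and let $j$ be the other index. With probability at least $\frac13\cdot\frac23$,
$$Z_i\ge\frac1{3w}>Z_j.$$

Take $x=x_j$ and work on this event. The vertex $z$ separates $x$ from the part of $F(x)$ arising from $E_i$. By (C1)–(C3),
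$$\operatorname{cap}(x,F(x))\le Z_j+1/w\le2/w.$$
If an edge between $x_1$ and $x_2$ is marked, then $\operatorname{cap}(x,F(x))\ge1/(2w)$. If none is, then $F_i\subset F(x)$, and (C4) gives
$$\operatorname{cap}(x,F(x))\ge(\sqrt{3w}+\sqrt{2w})^{-2}\ge\frac1{10w}.\qquad\square$$

**Lemma 8.** *Let $t>0$ and $n\ge1$. If some subtree has at least $n$ edges and diameter at most $t/V$, then $R_T^{\nu_{t,q}}\ge Vt/1440$ for some $q\le1/n$.*

*Proof.* Here $t/V\ge1$, so $w=\lceil t/V\rceil\le2t/V$. Take $x$ and $q$ from Lemma 7, and use the signal $\mu=V\pi_x$. Condition on marks satisfying (8).

Let $K=F(x)$, let $U$ be the component of $x$ in $\bar T-K$, and let $F_0$ be the set of points of $K$ adjacent to $U$. By (C2), $\operatorname{cap}(x,F_0)\ge1/(10w)$. The function $S\xi$ is constant on $U$. Its values on $F_0$ differ from that constant by independent symmetric increments $\pm t$.

Let $F\subset F_0$ be the set where the increment is $+t$. By (C5), $\operatorname{cap}(x,F)\ge1/(20w)$ with conditional probability at least $1/2$. Apply Lemma 5 with $P=\bar T$. With probability at least $1/9$,
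$$\|\Delta\|^2\ge\min\{t^2/(80w),\ V^2w/2\}\ge Vt/160.\qquad\square$$

*Proof of the lower bound in Theorem 1.* Use the notation (6), and put $n'=\max\{n,5\}\le N$.

A tree with $e\ge3$ edges splits into two edge-disjoint subtrees with at least $e/3$ edges each. Indeed, each branch at a centroid has at most $(e+1)/2$ edges. Take one branch with at least $e/3$ edges if there is one, and otherwise collect branches until their total reaches $e/3$.

Repeated splitting partitions the edges of $\bar T$ into subtrees, called *pieces*, with sizes in $[n',3n')$. Their number $J$ is at least $k/15$. A vertex lying in more than one piece is a *portal*. The incidence graph of pieces and portals is a forest in which every portal has degree at least two, so it has at most $2J$ edges. Hence at least $3J/5\ge k/25$ pieces have at most four portals. Call these pieces *good*. One of the following three cases occurs.

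*Case 1: at least $k/50$ good pieces have diameter greater than $t^2$.* Apply Lemma 6 with the cosine law, $j=\lceil k/50\rceil\le k$ and $\ell=\lceil t^2\rceil$. Since $V^2t^2=k^2$, the risk is at least $ck$.

*Case 2: some piece has diameter less than $t/V$.* Lemma 8 gives risk at least $cVt=ck$.

*Case 3: at least $k/50$ good pieces $P$ have diameter $d_P\in[t/V,t^2]$.* Give each such piece the mass $a_P=t/d_P\in[1/t,V]$. These masses total at least $k/(50t)=V/50$. Select a subfamily whose total mass lies in $[V/50,V]$. This is possible by taking one mass of at least $V/50$ if there is one, and otherwise collecting masses until the total reaches $V/50$.

Each selected piece contains six vertices at mutual distances at least $d_P/10$. If $d_P\ge5$, space them $\lfloor d_P/5\rfloor$ apart on a longest path. If $d_P<5$, any six distinct vertices will do. The open balls of radius $d_P/20$ around these vertices are disjoint. At least two of the balls contain no portal of $P$, and one of those two contains at most half of the vertices of $P$. Let $x_P$ be its center. Then at least $n'/2$ edges of $P$ have their far endpoint at distance at least $d_P/20$ from $x_P$.

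Use the signal $\mu=\sum_Pa_P\pi_{x_P}$ and the noise law $\nu_{t,1/n'}$. Consider the event that $P$ has exactly one marked edge, and that the far endpoint $u$ of this edge satisfies $d(x_P,u)\ge d_P/20$. Its probability is at least
$$\tfrac12(1-1/n')^{3n'}\ge\tfrac12(4/5)^{15}.$$
Given this event, $S\xi(u)=S\xi(x_P)+t$ with probability $1/2$.

When both occur, apply Lemma 5 with $F=\{u\}$, taking $K$ to consist of $u$ and the portals of $P$. Every edge meeting $U$ lies in $P$, and $S\xi$ is constant on $U$. By (C1) and (C3),
$$\operatorname{cap}(x_P,F)\ge1/d_P,\qquad\operatorname{cap}(x_P,K)\le100/d_P.$$
Therefore
$$\|\Delta\|_P^2\ge\min\Big\{\frac{t^2}{4d_P},\ \frac{a_P^2d_P}{100}\Big\}=\frac{a_Pt}{100}.\tag{9}$$
The pieces are edge-disjoint, so $\mathbb E\|\Delta\|^2\ge ct\sum_Pa_P\ge ck/50$. This completes the proof of Theorem 1. □

## 5 Brooms, stars, paths, and the hardest tree

We prove Theorem 2, whose first column follows from Theorem 1. Constants may now depend on $V$ and $p$. Put $\kappa=\sqrt{\psi^{-1}(N)}$, which equals $\sqrt{\log_2(N+1)}$ or $N^{1/p}$ in the two rows.

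**The path.** Every $\mathcal N_\psi$ is contained in the class for $\psi(x)=x$. The brush for that class is the path, so Theorem 1 gives risk at most $CN^{1/3}$. Conversely, a path of length at least $N/2$ contains $j\asymp N^{1/3}$ edge-disjoint paths of length $\ell\asymp N^{2/3}$. By Lemma 6, any tree containing such a path has risk at least $cN^{1/3}$.

**Brooms.** On $B(h,m)$, let $M$ be the largest absolute leaf noise. Define $\phi$ by $\nabla\phi(v)=\xi_v+M/h$ on the trunk and $\nabla\phi=0$ on the leaves. Lemma 4 and (5) give the following version of the broom bound in [2]:
$$R^\psi_{B(h,m)}\le h+\kappa^2/h+2V\kappa.\tag{10}$$
Any $h\asymp\kappa$ gives risk $O(\kappa)$. In the sub-Gaussian case this includes the choice $h=\lceil\sqrt{\log N}\rceil$ of [2]. The path is the broom $B(N-1,1)$, so the easiest broom has risk $O(\min\{\kappa,N^{1/3}\})$.

For the converse, a broom with $h\ge N/2$ has risk at least $cN^{1/3}$. Otherwise its leaf edges form a subtree of diameter two with at least $N/2$ edges. Apply Lemma 8 with $n=N/2$ and $t=\sqrt{\psi^{-1}(N/2)}\ge\kappa/\sqrt2$. For large $N$ this gives risk at least $c\kappa$.

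**The star.** Taking $h=1$ in (10) gives $O(\kappa^2)$. Under $\nu_{\kappa,1/N}$, with probability bounded below, the root noise is zero and some leaf noise equals $\kappa$. On that event, (3) forces $\|\Delta\|^2\ge\kappa^2/2$.

**The hardest tree.** The star gives the lower bound $c\kappa^2$. For the lower bound $c\sqrt N$ we use the parallel arms of [1, Theorem 2.12], in the form proved in [2, eq. (14)]: if $T$ has $j$ arms of $j$ vertices each and $G$ is standard Gaussian, then $\mathbb E\|\Pi_{C_T}G\|^2\ge j/(4\pi)$. Take $j=\lfloor\sqrt{N-1}\rfloor$ and add leaves to reach $N$ vertices. This enlarges the cone, so it cannot decrease the risk at the zero signal. A constant multiple of $G$ is admissible in either class.

It remains to bound the risk of every tree from above. For $p=2$, use $\|\Delta\|\le\|\xi\|$. For $p>4$ and for the sub-Gaussian class, the fourth moment is uniformly bounded, so rescaling reduces the claim to $p=4$.

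Assume therefore that $2<p\le4$. Put $\beta=p-2$ and $A=136/\beta$. Define $f(\partial)=0$, $f({\rm root})=N^{1/p}$ and, at the other vertices,
$$z_v=\sqrt{f(v^-)^2+A},\qquad f(v)=\max\{1,z_v-\xi_v\}.$$
We claim that, for $z\ge2$,
$$\mathbb E\max\{1,z-\xi_v\}^{-\beta}\le z^{-\beta}+68z^{-p}.\tag{11}$$
The event $|\xi_v|>z/2$ contributes at most $16z^{-p}$, by Markov's inequality. On its complement, Taylor's formula bounds the integrand by
$$z^{-\beta}+\beta z^{-\beta-1}\xi_v+48z^{-p}\xi_v^2.$$
Since $|\mathbb E\xi_v\mathbf 1_{\{|\xi_v|\le z/2\}}|\le2/z$, this proves (11).

By convexity, $f(v^-)^{-\beta}=(z_v^2-A)^{-\beta/2}\ge z_v^{-\beta}+68z_v^{-p}$. Hence $f^{-\beta}$ is a supermartingale along each path from the root, and $\mathbb Ef(v)^{-\beta}\le N^{-\beta/p}$ for all $v\in T$.

Take $\phi=S\xi+f$. Away from the root,
$$\nabla\phi(v)=\big(z_v-f(v^-)\big)+(\xi_v+1-z_v)_+ .$$
The first term is at most $A/(2f(v^-))$. The second is at most $|\xi_v|\mathbf 1_{\{\xi_v>z_v/2\}}$, whose conditional second moment is at most $(2/z_v)^\beta$. Since $f\ge1$ on $T$ and $\beta\le2$, we get $\mathbb E\nabla\phi(v)^2\le CN^{-\beta/p}$. Including the root,
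$$\mathbb E\|\nabla\phi\|^2\le1+N^{2/p}+CN^{1-\beta/p}\le C'N^{2/p}.$$
Finally, $f(v)^2\le1+(z_v-\xi_v)^2$ gives $\mathbb Ef(v)^2\le\mathbb Ef(v^-)^2+A+2$ away from the root. Thus $\mathbb E\phi(v)\le C\sqrt N\le CN^{2/p}$. Lemma 4 gives $R^\psi_T\le CN^{2/p}$ for every $T$, which completes the proof of Theorem 2. □

## 6 A fixed heavy-tailed law

We prove Theorem 3. Student's law is symmetric, has finite variance and finite Fisher information, and satisfies $\mathbb P(|\xi_v|>s)\asymp(1+s)^{-p}$. Take $t,n,k$ as in (6) for $\psi(x)=x^{p/2}$, so that $n=t^p$ and $k\asymp N^{1/(p+1)}$. Assume that $N$ is large.

The tail bound gives $\mathbb E\max_{i\le2n}\xi_i^2\le Ct^2$. So (7) holds with another constant, and Section 3 proves the upper bound.

For the lower bound, put $D=\lceil t^2\rceil$. By Lemma 6 we may assume that
$$\bar T\text{ has fewer than }k/50\text{ edge-disjoint paths of length }D.\tag{12}$$
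We are then in Case 2 or Case 3 of Section 4. Use the signal and the marking probability $q\le1/n$ chosen there. Define $\tau$ by $\mathbb P(|\xi_v|>\tau)=q$, and mark the edges with $|\xi_v|>\tau$. Then $\tau\ge ct$.

Put $b=C_1\tau\log N$, with $C_1$ a large constant, so that $b\ge t$. Fix a vertex $x$ and condition on the marks. The unmarked noises are independent and symmetric, are bounded by $\tau$, and have bounded variance. Since $D\le C\tau^2$, Bernstein's inequality and a union bound show that, with conditional probability at least $1/2$,
$$|S\xi(u)-S\xi(x)|\le b\quad\text{for all $u$ joined to $x$ by an unmarked path of length at most }2D.\tag{13}$$

Call a marked edge *rising* if $S\xi$ increases by at least $3b$ when the edge is crossed away from $x$. Given the marks, the marked edges are rising independently of one another and of (13). Each is rising with probability at least $1/r$, for an integer $r\le C(\log N)^p$.

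In Case 3, take $x=x_P$, and suppose that $P$ has exactly one marked edge, placed as before. With conditional probability at least $1/(2r)$, this edge is rising and (13) holds. Then $S\xi(u)\ge\max_US\xi+b$, so (9) holds. Summing over the selected pieces gives risk at least $ck/r$.

In Case 2, let $x$ and $w$ be as in Lemma 8, and condition on marks satisfying (8). Let $K_0$ be the set of midpoints of paths of length $2D$ starting at $x$. Distinct midpoints have edge-disjoint continuations of length $D$. By (12), (C1) and (C3),
$$\operatorname{cap}(x,K_0)\le\frac{k}{50D}\le\frac1{25w}.$$
Put $K=F(x)\cup K_0$, so that $\operatorname{cap}(x,K)\le3/w$ if $x\ne\partial$. Let $U$ be the component of $x$ in $\bar T-K$. Every vertex of $U$ is joined to $x$ by an unmarked path shorter than $2D$.

Let $F_0$ be the set of points of $F(x)$ adjacent to $U$. Every path from $x$ to $F(x)$ meets $F_0\cup K_0$, so
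$$\operatorname{cap}(x,F_0)\ge\frac1{10w}-\frac1{25w}\ge\frac1{20w}.$$
Let $F\subset F_0$ correspond to the rising edges. By (C5), with conditional probability at least $1/(2r)$, both (13) and $\operatorname{cap}(x,F)\ge1/(20rw)$ hold. Lemma 5 then gives $\|\Delta\|^2\ge cVt/r$. The risk is thus at least $ck/r^2$, which proves Theorem 3. □

## 7 Scope and related work

All results concern projection onto the full cone, with the root bound imposed only on the truth. They do not give minimax rates over all estimators. The lower bound in Theorem 1 is a supremum over a class of laws, and it makes no claim about the Gaussian law alone. It shows that any improvement on the rate of [2], on any tree, must use more about Gaussian noise than its sub-Gaussian tails. We do not know whether the logarithmic factor in Theorem 3 can be removed, and we obtain no sharp constants.

The closest earlier work is [2], which supplies the question and the broom estimate adapted in (10). The Gaussian rates for stars and parallel arms come from [1], and the path rate is classical in isotonic regression [8].

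Wang [7] determines the Gaussian minimax rate on every tree and compares it with least squares at a known root value. We use the same root-path coordinates. His lower bound also draws on edge-disjoint subtrees, in a much more refined form than Lemma 6. His broom example shows extreme leaf noise pulling flow through a handle. Lemmas 5 and 7 force a related effect inside an arbitrary tree, at a scale chosen by conductance. The papers [1, 2, 7] work with Gaussian noise.

Han and Wellner [3] show that least-squares rates over bounded classes with random design depend on both entropy and the number of noise moments. The transition at $p=4$ in Theorem 2 is of a similar kind. Their lower bounds construct hard models, whereas Theorem 1 requires a bound for every tree.

Lemma 4 is a standard use of convex duality. Centroid splitting and the conductance facts are classical, and the recursion in Section 5 imitates the repulsion of a Bessel process from zero.

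## References

[1] S. Chatterjee and J. Lafferty, *Denoising flows on trees*, IEEE Trans. Inform. Theory **64** (2018), 1767–1783. Theorem numbers refer to arXiv:1602.08048.

[2] A. Ferudun, *Brooms can be easier than stars in tree-flow least squares*, preprint, 21 October 2026.

[3] Q. Han and J. A. Wellner, *Convergence rates of least squares regression estimators with heavy-tailed errors*, Ann. Statist. **47** (2019), 2286–2319. arXiv:1706.02410.

[4] J. Lafferty, joint work with M. Xu and S. Chatterjee, *Shape constrained estimation in low and high dimensions*, Oberwolfach Reports **13** (2016), report 16/2016, 765–767.

[5] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[6] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[7] S. Wang, *The minimax rate of denoising flows on trees*, arXiv:2609.14091, 2026.

[8] C.-H. Zhang, *Risk bounds in isotonic regression*, Ann. Statist. **30** (2002), 528–555.
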